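\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.0cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=black,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\GG}{\Gamma^{G}}
\DeclareMathOperator{\Cov}{Cov}

\title{Regenerative Markov Decision Processing Networks in Heavy Traffic:\\
Optimal Scheduling as Covariance Control}
\author{Claude}
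\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhambay, Vasantam and Walton showed that the capacity region of a Markov Decision Processing Network (MDPN) is determined by the mean service rates of its request-agnostic policies. We show that the means and asymptotic covariances of these policies determine the optimal long-run holding cost, to leading order in heavy traffic. We assume bounded arrivals and service, nondegenerate covariances, a server state that is recurrent under every agnostic policy, and a monotone Lipschitz cost of linear growth.

At distance $\varepsilon$ from capacity, the optimal cost is of order $1/\varepsilon$. We prove that it is within $O(\varepsilon^{-\kappa})$, for every $\kappa>2/3$, of the value of a diffusion problem in which both drift and covariance are controlled. The bound is uniform in the arrival rates and allows any number of bottlenecks. We construct a policy that attains it, given the model parameters and a near-optimal control for a Gaussian random walk.

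For i.i.d.\ arrivals and homogeneous costs, the scaled optimal cost converges to the value of a workload problem with controlled covariance. An example with $R$ queues shows that every constant choice of covariance can overestimate this value by a factor of order $\log R$.
\end{abstract}

\section{Introduction}

We determine how small the queues of a heavily loaded Markov Decision Processing Network can be made. In this model, due to \citet{BVW}, service is produced by a finite Markov decision process (MDP), so each scheduling decision changes the service available later. They characterize the capacity region and give a throughput-optimal policy, WARP. Their results do not say what queue lengths are achievable inside that region, or how to achieve them.

To see why mean service rates cannot answer this, consider a quantum switch. It can spend entanglements as they arrive, or save them for requests that need several at once. This choice affects how bursty the service is and which request queues experience shortages together. Similarly, an assemble-to-order system decides, through its allocation rule, which products bear the randomness in component supply. Near capacity, queue lengths are proportional to these fluctuations. The controller therefore has to choose the noise in the network as well as its drift.

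We prove that, for networks with a recurrent server state, these two choices are all that matters to leading order. We now describe the results in more detail.

\subsection{Holding Costs in Markov Decision Processing Networks}

\subsubsection{Means and Covariances of Agnostic Policies.}
A request-agnostic policy chooses its action from the server state alone. Under such a policy $\pi$, the net input to the queues has a mean $b_\pi$ and an asymptotic covariance matrix $\Sigma_\pi$. The vectors $b_\pi$ determine stability. We compare the network with a reflected diffusion whose controller selects a pair $(b_\pi,\Sigma_\pi)$, or a mixture of pairs, at each instant. The server state does not appear in this diffusion.

\subsubsection{Comparison with Brownian Network Models.}
The usual Brownian approximation of a processing network has a fixed covariance. With several bottlenecks, an MDPN can profit from moving noise to whichever bottleneck can best absorb it at the time. The covariance is then a feedback control.

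A timescale separation argument does not justify the approximation by itself. An optimal policy may change its rule every few slots, and the server process need not come close to the stationary law of any one rule. The resulting corrections are, a priori, as large as the variance terms that determine the cost. Our lower bound shows that such policies gain nothing to leading order.

\subsubsection{A Policy that Tracks a Simulated Walk.}
For the upper bound, the controller runs a Gaussian random walk alongside the network. It reads its decisions from the walk, and it generates the walk's increments from the arrivals and service that it observes. A random offset of size $\delta$ between the two systems hides every moment beyond the second. The two then stay coupled for about $\delta^3$ slots at a time.

\subsection{Contributions}
Throughout, arrivals and service are bounded, one server state is recurrent under all agnostic policies, and the cost is monotone, Lipschitz and of linear growth.
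\begin{enumerate}
\item We bound the optimal cost above and below by the diffusion value at slightly perturbed loads (Theorem~\ref{thm:sandwich}). No assumption on the load is needed.
\item For nondegenerate covariances, we identify the optimal cost up to a relative error $\varepsilon^{1/3-o(1)}$ and construct a policy with this accuracy (Theorems~\ref{thm:track} and~\ref{thm:main}). We do not assume resource pooling or a unique nominal plan, and different bottlenecks may approach capacity at different rates.
\item For nondegenerate i.i.d.\ arrivals and homogeneous costs, we identify the heavy-traffic limit as a workload control problem (Theorem~\ref{thm:limit}). Its admissible covariances form a polytope that is computed from the relative value functions used by WARP (Proposition~\ref{prop:lp}).
\item We show by a counterexample that this polytope cannot be replaced by any one of its points (Theorem~\ref{thm:example}).
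\end{enumerate}

\subsection{Literature Review}

\subsubsection{Decision-Dependent Service.}
Our starting point is \citet{BVW}. Choosing an MDP policy for each renewal frame from queue-length weights was studied earlier by \citet{Neely}. \citet{Srikant} gives polynomial-time policies that stabilize a fraction of the capacity region of a quantum switch. These works do not identify optimal holding costs.

\subsubsection{Heavy-Traffic Control.}
Brownian control problems and their workload formulation are due to \citet{Harrison} and \citet{HVM}. With a single bottleneck, \citet{Stolyar} proves that MaxWeight minimizes workload when the service state is an exogenous Markov chain. With several bottlenecks, \citet{SWZ} and \citet{MS} obtain the optimal order of queue size in input-queued switches. \citet{BG} prove convergence of discounted value functions for a class of unitary networks, and \citet{AGHS} compute policies from diffusion approximations.

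The closest work on controlled variance is \citet{ACR}. For parallel servers with several nominal allocations and a one-dimensional workload, they prove a lower bound on discounted cost given by a diffusion with controlled variance. Companion work attains it for two classes and two servers. Here the workload has any dimension, service is a controlled Markov process, and the bounds match.

\subsubsection{Approximation Methods.}
Error bounds that hold across loads appear in \citet{HG} for a single server. \citet{BGH} bound the error of a second-order approximation in terms of derivatives of its value function. We assume no such regularity.

Our lower bound uses the mollification of subsolutions of \citet{Krylov}, sup-convolution \citep{LL}, perturbed test functions \citep{Evans}, and the gradient inequality for nonnegative functions of \citet{Glaeser}. The new step is an iteration that combines the last two to handle controlled servers. Our policy combines Lindeberg's moment matching with the intertwining construction of \citet{DF}. One half of Theorem~\ref{thm:limit} uses the weak convergence method described in \citet{Kushner}.

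\subsection{Organization}
Section~\ref{sec:model} gives the model. Section~\ref{sec:policy} defines the diffusion problem and the tracking policy. Section~\ref{sec:main} presents the optimality results, the workload limit and the counterexample. The longer proofs are in the appendices.

\section{Markov Decision Processing Network: Model Description}\label{sec:model}

We first fix notation, then describe the dynamics, and then the policies and costs.

\subsection{Basic Notation}
For a vector, matrix or tensor, $|\cdot|$ is the largest absolute entry. Inequalities, maxima and $[x]_+=\max(x,0)$ act componentwise, and $\one$ is the vector of ones. We write $A:H=\sum_{r,s}A_{rs}H_{rs}$. The Gaussian law with mean $b$ and covariance $\Sigma$, possibly degenerate, is $\mathcal N(b,\Sigma)$.

\subsection{Network Model}
There are $R$ queues, a finite set $\mathcal Z$ of server states, and a finite set of actions. In slot $t$ the controller sees $Z(t)$ and chooses an action $a(t)$. The next state $Z(t+1)$, the schedule $\sigma(t)$ and the arrivals $A(t)$ are then drawn and observed. Given the past, their joint law depends only on $(Z(t),a(t))$. We assume $\sigma(t),A(t)\in[0,B]^R$ with $B\ge1$. The queues start empty and satisfy
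\[
Q(t+1)=[Q(t)-\sigma(t)]_++A(t).
\]
In \citet{BVW}, the arrivals are i.i.d.\ with mean $\lambda$ and independent of the service process. We call this the case of \emph{exogenous arrivals}. As in that paper, an action may be taken whether or not requests are waiting.

Write $y(t)=A(t)-\sigma(t)$ and $N(t)=\sum_{s<t}y(s)$. By induction on $t$,
\begin{equation}\label{eq:lindley}
Q(t)\le B\one+\max_{s\le t}\,\big(N(t)-N(s)\big).
\end{equation}
Let $\bar y(z,a)$ be the conditional mean of $y(t)$. Let $P(z'\mid z,a)$ be the server transition probabilities, and put $P_ah(z)=\sum_{z'}P(z'\mid z,a)h(z')$.

\subsection{Policies and Costs}
The holding cost $c:\R_+^R\to\R_+$ is nondecreasing and satisfies
\[
c(0)=0,\qquad c(q)\ge c_0|q|,\qquad |c(q)-c(q')|\le L|q-q'|
\]
for some $c_0,L>0$. Examples are the total queue length and the longest queue. We extend $c$ to $\R^R$ by $c(q)=c([q]_+)$. A policy may be randomized and may use the whole history. Its cost is
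\[
J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\, c(Q(t)),
\]
and $J^\star$ is the infimum of $J$ over all policies.

Let $\Pi$ be the finite set of deterministic request-agnostic policies, that is, maps from server states to actions. The following assumption is in force throughout.

\begin{assumption}[Regeneration]\label{ass:regen}
There is a state $z_0$ that is reached with probability one from every state under every $\pi\in\Pi$. The server process starts at $z_0$.
\end{assumption}

This holds if every $\pi$ gives an irreducible chain, as is used in the fluid analysis of \citet{BVW}. It also holds for a quantum switch with finite memories whose generation and decoherence probabilities lie in $(0,1)$, since all memories can empty in one slot \citep{Srikant}.

A \emph{run} of $\pi$ starts at $z_0$ and follows $\pi$ until the second return to $z_0$. (We use the second return only to ensure a length of at least two.) Let $\tau$ be its length, which has a geometric tail, and let $Y$ be its total net input. Define
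\[
m_\pi=\E\tau,\qquad b_\pi=\frac{\E Y}{m_\pi},\qquad
\Sigma_\pi=\frac{\E\,(Y-\tau b_\pi)(Y-\tau b_\pi)^{\top}}{m_\pi}.
\]
These are the usual long-run mean and asymptotic covariance of $N$ under $\pi$.

Let $\mu_\pi$ be the stationary law of the server, and let $g_\pi$ solve the Poisson equation
\begin{equation}\label{eq:poisson}
\bar y(z,\pi(z))-b_\pi+(P_{\pi(z)}-I)g_\pi(z)=0,\qquad g_\pi(z_0)=0 .
\end{equation}
Write $(Z,y,Z')$ for one transition. Then $Y-\tau b_\pi$ is the sum over the run of the martingale differences $y-b_\pi+g_\pi(Z')-g_\pi(Z)$. Hence, with $Z\sim\mu_\pi$ and $\tilde y=y-b_\pi$,
\begin{equation}\label{eq:cov}
\Sigma_\pi=\E\big[\Cov(y+g_\pi(Z')\mid Z)\big]
=\E\big[\tilde y\tilde y^\top+\tilde y\,g_\pi(Z')^\top+g_\pi(Z')\tilde y^\top\big].
\end{equation}

For a probability vector $u$ on $\Pi$, put $b_u=\sum_\pi u_\pi b_\pi$ and $\Sigma_u=\sum_\pi u_\pi\Sigma_\pi$. The \emph{slack} of the network is
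\[
\varepsilon=\max\{e\in\R:\ b_u\le-e\one\text{ for some }u\}.
\]
With exogenous arrivals, this is the distance from $\lambda$ to the boundary of the capacity region in the direction $\one$. Some results also need the following.

\begin{assumption}[Nondegeneracy]\label{ass:ell}
There is $\sigma_0>0$ such that $\Sigma_\pi\succeq\sigma_0^2I$ for all $\pi\in\Pi$.
\end{assumption}

With exogenous arrivals it suffices that $\Cov(A(t))\succeq\sigma_0^2I$.

The letter $C$, and the constants in $O(\cdot)$, may change from line to line. They depend only on $R$, $B$, $P$, $c_0$, $L$, on any exponent named in the statement, and on $\sigma_0$ when Assumption~\ref{ass:ell} is made. They do not depend on the arrival rates.

\section{An Asymptotically Optimal Scheduling Scheme}\label{sec:policy}

\subsection{The Diffusion Control Problem}
It is useful to allow an additional load $\alpha\in\R$ at every queue.

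\begin{definition}[Diffusion problem]
A control consists of a progressively measurable process $u(t)$ of probability vectors on $\Pi$, a continuous martingale $M$ with $d\langle M\rangle=\Sigma_{u(t)}\,dt$, and a continuous, adapted, nondecreasing process $K$, on some filtered probability space. We require $M(0)=K(0)=0$ and
\[
X(t)=\int_0^t\big(b_{u(s)}+\alpha\one\big)\,ds+M(t)+K(t)\ \ge 0 .
\]
The value $\Gamma(\alpha)\in[0,\infty]$ is the infimum of $\limsup_T T^{-1}\E\int_0^Tc(X(t))\,dt$.
\end{definition}

\begin{definition}[Gaussian walk]
At step $n$, a walk policy chooses $\pi_n\in\Pi$ using $G_0,\dots,G_{n-1}$ and independent randomization. Then $G_n\sim\mathcal N(b_{\pi_n},\Sigma_{\pi_n})$ is drawn, and
\[
X_{n+1}=[X_n+G_n+\alpha\one]_+,\qquad X_0=0 .
\]
The value $\GG(\alpha)$ is the infimum of $\limsup_n n^{-1}\sum_{j<n}\E\, c(X_j)$.
\end{definition}

Both values are nondecreasing in $\alpha$. Both depend on the network only through the pairs $(b_\pi,\Sigma_\pi)$.

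\subsection{The Tracking Policy}
Fix $\eta\in(0,1]$ and a walk policy for $\alpha=\eta$. Put $\delta=C_0\eta^{-1/2}$, where $C_0$ is a sufficiently large constant. Let $\rho$ be the probability density on $\R^R$ proportional to $\prod_r 1/\cosh(x_r/\delta)$. For a run $(\tau,Y)$ of $\pi$, and $G\sim\mathcal N(b_\pi,\Sigma_\pi)$, define
\begin{gather*}
v_\pi=\frac12\Big(1+\frac{\E\tau^2}{m_\pi}\Big)b_\pi-\frac{\E[\tau Y]}{m_\pi},\\
f_\pi(x)=\rho(x)+\frac{\E\rho(x-Y-v_\pi)-\rho(x-v_\pi)}{m_\pi},\qquad
\hat f_\pi(x)=\E\rho(x-G).
\end{gather*}
Lemma~\ref{lem:density} gives a constant $C_1$ with $|f_\pi-\hat f_\pi|\le C_1\delta^{-3}\hat f_\pi$. Put $p=4C_1\delta^{-3}$.

\begin{quote}
\textbf{Tracking policy.} Set $X_0=0$ and draw an offset $\xi_0\sim\rho$. At step $n$, let $\pi=\pi_n$ be the choice of the walk policy.
\begin{enumerate}
\item With probability $\rho(\xi_n-v_\pi)/(m_\pi\rho(\xi_n))$, execute one run of $\pi$ in the network and set $x_n=\xi_n+Y$. Otherwise set $x_n=\xi_n$, and use no slots.
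\item With probability $(1-p)\hat f_\pi(x_n)/f_\pi(x_n)$, \emph{accept}. Draw $G_n$ from the law with density $\rho(x_n-\cdot)/\hat f_\pi(x_n)$ relative to $\mathcal N(b_\pi,\Sigma_\pi)$, and set $\xi_{n+1}=x_n-G_n$.
\item Otherwise \emph{reject}. Draw $G_n\sim\mathcal N(b_\pi,\Sigma_\pi)$ and $\xi_{n+1}\sim\rho$ independently.
\item Set $X_{n+1}=[X_n+G_n+\eta\one]_+$.
\end{enumerate}
\end{quote}

Like WARP, this policy follows one agnostic policy at a time. Unlike WARP, it uses the law of the arrivals.

\begin{theorem}\label{thm:track}
Under Assumption~\ref{ass:regen}, if the walk policy has average cost $\gamma$, then the tracking policy has
\[
J\le\gamma+C\eta^{-1/2}\log(2/\eta).
\]
\end{theorem}

The proof is in Appendix~\ref{app:track}.

\section{Heavy-Traffic Optimality}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:regen} and~\ref{ass:ell} hold and that $0<\varepsilon\le1$. Let $J^{\rm tr}$ be the cost of the tracking policy with $\eta=\varepsilon^{4/3}/8$ and a walk policy of cost at most $\GG(\eta)+1$. Then $1/(C\varepsilon)\le\Gamma(0)\le C/\varepsilon$ and, for every $\kappa>2/3$,
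\[
\Gamma(0)-C\varepsilon^{-\kappa}\ \le\ J^\star\ \le\ J^{\rm tr}\ \le\ \Gamma(0)+C\varepsilon^{-2/3}\log(2/\varepsilon).
\]
\end{theorem}

The proof has two parts. In Section~\ref{sec:perturb} we compare the network with the diffusion at slightly different loads. In Section~\ref{sec:sens} we bound the effect of that change of load.

\subsection{Comparison at Perturbed Loads}\label{sec:perturb}
The next two propositions are proved in Appendix~\ref{app:lower}. The second is the converse to Theorem~\ref{thm:track}.

\begin{proposition}\label{prop:walk}
For $\eta\in(0,1]$,
\[
\Gamma(-4\eta)\le\GG(-3\eta)+C\log(2/\eta),\qquad \GG(\eta)\le\Gamma(4\eta)+C\eta^{-1/2}.
\]
\end{proposition}

\begin{proposition}\label{prop:converse}
For $\theta>1/2$ and $\eta\in(0,1]$, we have $J^\star\ge\GG(-3\eta)-C\eta^{-\theta}$.
\end{proposition}

Combining these with Theorem~\ref{thm:track}, and replacing $\eta$ by $\eta/4$, gives a result that needs neither positive slack nor nondegeneracy.

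\begin{theorem}\label{thm:sandwich}
Under Assumption~\ref{ass:regen}, for $\theta>1/2$ and $\eta\in(0,1]$,
\[
\Gamma(-\eta)-C\eta^{-\theta}\ \le\ J^\star\ \le\ \Gamma(\eta)+C\eta^{-1/2}\log(2/\eta).
\]
\end{theorem}

\subsection{Sensitivity to the Load}\label{sec:sens}

\begin{lemma}\label{lem:sens}
Under Assumption~\ref{ass:ell}, if $0<\eta\le\varepsilon/2$ and $\alpha\le0$, then $\Gamma(\alpha+\eta)\le\Gamma(\alpha)+C\eta/\varepsilon^2$.
\end{lemma}

\begin{proof}
Take a control $(u,M,K)$ at load $\alpha$, with state $X$. Choose $u^*$ with $b_{u^*}\le-\varepsilon\one$, and put
\[
\phi=2\eta/\varepsilon,\qquad u'=(1-\phi)u+\phi u^*,\qquad M'=\int\Sigma_{u'}^{1/2}\Sigma_u^{-1/2}\,dM .
\]
The matrix square root is Lipschitz on $\{\Sigma\succeq\sigma_0^2I\}$. So each coordinate of $M''=M'-(1-\phi)M$ has quadratic variation of rate at most $C\phi^2$. Let $X''=M''-\eta t\one+K''$ be the coordinatewise reflection at zero of $M''-\eta t\one$. It\^o's formula for $(X_r'')^2$ shows that the time average of $\E X_r''$ is at most $C\phi^2/\eta$, which is $O(\eta/\varepsilon^2)$.

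Now $X'=(1-\phi)X+X''\ge0$ is the state of the control $(u',M',K')$ at load $\alpha+\eta$, where
\[
K'=(1-\phi)K+K''-\big(\phi b_{u^*}+\phi\alpha\one+2\eta\one\big)t .
\]
This process is nondecreasing by the choice of $\phi$. Finally, $c(X')\le c(X)+L|X''|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $4\eta\le\varepsilon/2$. By Lemma~\ref{lem:sens}, $\Gamma(\pm4\eta)$ lies within $C\varepsilon^{-2/3}$ of $\Gamma(0)$. Theorem~\ref{thm:track} and Propositions~\ref{prop:walk} and~\ref{prop:converse}, with $\theta=3\kappa/4$, now give the displayed inequalities. The constant control $u^*$ with reflection at zero gives $\Gamma(0)\le C/\varepsilon$.

By the minimax theorem there is a probability vector $w$ with $w\cdot b_\pi\ge-\varepsilon$ for all $\pi$. Also $w^\top\Sigma_uw\ge 2s$, where $s=\sigma_0^2/(2R)$. For $k>0$ let $F'(x)=k(1-e^{-x/k})$, so that $0\le F'(x)\le x$ and $F''(x)\ge[1-x/k]_+$ on $\R_+$. Under any control, the drift of $F(w\cdot X)$ is at least $s-(\varepsilon+s/k)\,w\cdot X$.

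If the cost is finite, then $\E|X(T)|$ is bounded along a sequence $T\to\infty$. Since $F$ is Lipschitz, the upper time average of $\E[w\cdot X]$ is at least $s/(\varepsilon+s/k)$. Letting $k\to\infty$ gives $\Gamma(0)\ge c_0s/\varepsilon$.
\end{proof}

\subsection{The Workload Limit}\label{sec:limit}
We now fix the service process and take a sequence of exogenous arrival processes, bounded by $B$, with means $\lambda^*-\nu/n$. Here $\nu$ has positive entries and $\lambda^*$ has zero slack. We assume that the arrival covariances converge to a positive definite matrix, and that $c(sq)=s\,c(q)$ for $s\ge0$. Write $\bar y^*$, $b^*_\pi$ and $\Sigma^*_\pi$ for the limiting means and covariances.

Let the rows of the matrix $\Lambda$ generate the polyhedral cone
\[
\{w\ge0:\ w\cdot b_\pi^*\ge0\text{ for all }\pi\in\Pi\}.
\]
These rows describe the bottlenecks at $\lambda^*$. The nominal plans and the effective cost are
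\[
\cU=\{u:\ b_u^*\le0\},\qquad \hat c(w)=\min\{c(q):\ q\ge0,\ \Lambda q=w\}.
\]

\begin{definition}[Workload problem]
A control consists of a possibly random initial state $W(0)$, a progressively measurable $u(t)\in\cU$, a continuous martingale $M$ with $d\langle M\rangle=\Sigma^*_{u(t)}dt$, and an adapted, right-continuous, nondecreasing process $D$. We require $M(0)=0$, $D(0)=0$ and
\[
W(t)=W(0)+\Lambda M(t)-\Lambda\nu\,t+D(t)\ \in\ \Lambda\R_+^R .
\]
The value $\Gamma_\infty$ is the infimum of $\limsup_TT^{-1}\E\int_0^T\hat c(W(t))\,dt$.
\end{definition}

\begin{theorem}\label{thm:limit}
Under Assumption~\ref{ass:regen} and the conditions of this subsection, the optimal cost $J_n^\star$ of the $n$th network satisfies $J_n^\star/n\to\Gamma_\infty$. The tracking policies of Theorem~\ref{thm:main} attain this limit.
\end{theorem}

The proof is in Appendix~\ref{app:limit}. When $\Lambda\Sigma_u^*\Lambda^\top$ is the same for all $u\in\cU$, this is the workload form of the ergodic Brownian control problem.

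In general, the workload covariances can be found without listing $\Pi$. Choose a vector function $g$ with
\begin{equation}\label{eq:bellman}
\Lambda\bar y^*(z,a)+(P_a-I)g(z)\ge0\qquad\text{for all }z,a.
\end{equation}
By the Bellman equation, we may take $-g_j$ to be the relative value function of the WARP problem whose weights are the $j$th row of $\Lambda$. Let $\Theta(z,a)$ be the limiting value of $\Cov(\Lambda y+g(Z')\mid z,a)$.

\begin{proposition}\label{prop:lp}
The set $\{\Lambda\Sigma_u^*\Lambda^\top:u\in\cU\}$ consists of the matrices $\sum_{z,a}x(z,a)\Theta(z,a)$, where $x$ ranges over the stationary state--action distributions with $\sum_{z,a}x(z,a)\bar y^*(z,a)\le0$.
\end{proposition}

\begin{proof}
In a unichain MDP, the stationary state--action distributions are exactly the mixtures of those of the policies in $\Pi$ \citep[Chapter~8]{Puterman}. For the mixture with weights $u$, the constraint says that $u\in\cU$. In that case $\Lambda b_u^*\le0$, while $\Lambda b_\pi^*\ge0$ for every $\pi$. So $\Lambda b_\pi^*=0$ whenever $u_\pi>0$.

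For such a $\pi$, averaging \eqref{eq:bellman} over $\mu_\pi$ shows that it is an equality on the recurrent class. There $g$ differs from $\Lambda g_\pi$ by a constant, and \eqref{eq:cov} gives $\Lambda\Sigma_\pi^*\Lambda^\top=\sum_z\mu_\pi(z)\Theta(z,\pi(z))$.
\end{proof}

\subsection{A Counterexample: Constant Covariance is not Optimal}
Take $R\ge2$ queues and $R$ servers, with one server per queue. One server is erratic and serves $0$ or $2R$ jobs with equal probability. Each of the others serves exactly $R$ jobs. The action selects the queue that gets the erratic server. Arrivals are independent across queues and take the values $R\pm1$, with mean $R-1/n$. The cost is $c(q)=\max_rq_r$.

There is a single server state and all actions have the same mean service. Hence MaxWeight and WARP are indifferent between them. We have $\Lambda=I$, $\nu=\one$ and $\Sigma_u^*=I+R^2\operatorname{diag}(u)$, and every $u$ is in $\cU$.

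\begin{theorem}\label{thm:example}
In this network $\Gamma_\infty\le3R$. Every workload control with constant $u$ costs at least $\frac12(R+1)\sum_{k=1}^R1/k$.
\end{theorem}

\begin{proof}
For constant $u$, the coordinates of $W$ dominate independent reflected Brownian motions started at zero. Their limit laws are exponential with means $(1+R^2u_r)/2$. The expected maximum is convex and symmetric in $u$, so it is least at the uniform vector. This gives the lower bound.

For the upper bound, write $y=y'+y''$ with $y'=R\one-\sigma-\one/(2n)$. Let $Q'(t+1)=[Q'(t)+y'(t)]_+$ with $Q'(0)=0$, and define $Q''$ in the same way. Give the erratic server to a smallest coordinate of $Q'$. By induction, all but at most one coordinate of $Q'$ lie within $R$ of the largest. Thus $\max_rQ_r'\le R+\sum_rQ_r'/(R-1)$.

Every coordinate of $y'$ and $y''$ has conditional mean $-1/(2n)$. The drift of the sum of squares bounds the time averages of $\E\sum_rQ'_r$ and $\E\sum_rQ''_r$ by $n(R^2+o(1))$ and $n(R+o(1))$. By \eqref{eq:lindley}, $Q\le B\one+Q'+Q''$. Theorem~\ref{thm:limit} now gives $\Gamma_\infty\le R^2/(R-1)+R\le3R$.
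\end{proof}

\section{Conclusions}
For a regenerative, nondegenerate MDPN, two moments of each agnostic policy determine the optimal holding cost to leading order. A near-optimal control of the Gaussian model can be turned into a near-optimal schedule, whatever the number of bottlenecks.

Several questions remain. We do not know whether the exponent $2/3$ is sharp. The constants depend on the server MDP and may be large. The policy needs the model parameters and a solution of the walk problem, and we make no claim that the latter can be computed efficiently. Finally, Assumption~\ref{ass:regen} excludes servers that can remain in either of two configurations indefinitely, as in systems with setup times, where other limits arise \citep{CPR}.

\appendix

\section{The Tracking Policy: Proof of Theorem~\ref{thm:track}}\label{app:track}

We first show that the policy is well defined and that the simulated walk has exactly the right law. We then bound the queues in terms of the walk. Finally, we convert steps into slots.

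\subsection{The Law of the Simulated Walk}

\begin{lemma}\label{lem:density}
For $\delta$ larger than a constant, $|f_\pi-\hat f_\pi|\le C_1\delta^{-3}\hat f_\pi$. The probability in step 1 is at most one, and the probability of rejection given $x_n$ lies in $[p/2,2p]$.
\end{lemma}

\begin{proof}
We have $|\nabla^j\rho|\le C\delta^{-j}\rho$ for $j\le3$, and $\rho(x+x')\le e^{C|x'|/\delta}\rho(x)$. Since $|v_\pi|\le C$ and $m_\pi\ge2$, the claim about step 1 follows.

Drop the index $\pi$. Both $|Y|\le B\tau$ and $|G|$ have exponential moments, so Taylor's theorem gives
\begin{align*}
f&=\rho-b\cdot\nabla\rho+\tfrac12\big(\E[YY^\top]/m+bv^\top+vb^\top\big):\nabla^2\rho+O(\delta^{-3}\rho),\\
\hat f&=\rho-b\cdot\nabla\rho+\tfrac12\big(\Sigma+bb^\top\big):\nabla^2\rho+O(\delta^{-3}\rho).
\end{align*}
By definition, $m\Sigma=\E[YY^\top]-b\,\E[\tau Y]^\top-\E[\tau Y]b^\top+\E[\tau^2]bb^\top$. Our choice of $v$ therefore makes the two matrices equal. As $\hat f\ge\rho/2$ for large $\delta$, the density bound follows.

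The acceptance probability lies between $(1-p)/(1+p/4)$ and $(1-p)/(1-p/4)$, which gives the last claim.
\end{proof}

Let $\tau_n$ be the number of slots used by step $n$, and put $t_n=\sum_{j<n}\tau_j$. Let $F_n$ be the indicator of rejection. We use two filtrations. The first, $\cF_n$, is the full history at the start of step $n$, including $\xi_n$ and $\pi_n$. The second, $\cG_n$, is generated by $(G_j,F_j,F_jx_j)_{j<n}$ and the randomization of the walk policy up to the choice of $\pi_n$.

\begin{lemma}\label{lem:law}
Given $\cG_n$, the offset $\xi_n$ has density $\rho$, the increment $G_n$ has law $\mathcal N(b_{\pi_n},\Sigma_{\pi_n})$, and $\tau_n$ has mean one.
\end{lemma}

\begin{proof}
The first claim holds for $n=0$. Assume it for $n$, condition on $\cG_n$, and write $\pi=\pi_n$. The mean of $\tau_n$ is $\int\rho(\xi-v_\pi)\,d\xi=1$, and $x_n$ has density $f_\pi$. Hence, given acceptance, $x_n$ has density $\hat f_\pi$.

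Step 2 samples from the conditional law of an independent pair $(G,\xi)$ given its sum. So, given acceptance, $(G_n,\xi_{n+1})$ has law $\mathcal N(b_\pi,\Sigma_\pi)\otimes\rho$. It has the same law given rejection and $x_n$. This proves the second claim for $n$ and the first for $n+1$.
\end{proof}

Thus $(X_n)$ has the law of the Gaussian walk under the chosen walk policy.

\subsection{Bounding the Queues}
We use two standard estimates. The first is Kingman's bound.

\begin{lemma}\label{lem:kingman}
Let $a>0$.
\begin{enumerate}
\item[(a)] Suppose that, in some filtration, adapted increments $\zeta_j$ have conditional means at most $-a$ and conditional second moments at most $s$. Then $W_n=\max_{k\le n}\sum_{j=k}^{n-1}\zeta_j$ satisfies $n^{-1}\sum_{j<n}\E W_j\le s/(2a)$.
\item[(b)] If $\E e^{H_k/\ell}\le C$ for all $k$, then $\E\max_{k<n}[H_k-(n-k)a]_+\le\ell\log(1+C\ell/a)$.
\end{enumerate}
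\end{lemma}

\begin{proof}
For (a), take expectations in $W_{j+1}^2\le(W_j+\zeta_j)^2$ and sum. For (b), the expected exponential of the maximum divided by $\ell$ is at most $1+C\sum_{i\ge1}e^{-ia/\ell}$. Now apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Put $\Delta_j=x_j-G_j-\xi_{j+1}$, which vanishes on acceptance. For $k\le n$,
\[
N(t_n)-N(t_k)=\sum_{j=k}^{n-1}(G_j+\Delta_j)+\xi_n-\xi_k,
\qquad X_n\ge\sum_{j=k}^{n-1}(G_j+\eta\one).
\]
Let $W^1_n$ and $W_n^2$ be the maxima of Lemma~\ref{lem:kingman}(a) for the increments
\[
F_j|x_j|-\eta/3\qquad\text{and}\qquad F_j|G_j+\xi_{j+1}|-\eta/3 .
\]
Let $W_n^3=\max_{k<n}[\,|\xi_k|+B\tau_k-(n-k)\eta/3\,]_+$. By \eqref{eq:lindley}, for $t_n\le t<t_{n+1}$,
\begin{equation}\label{eq:domination}
Q(t)\le X_n+\big(B+B\tau_n+|\xi_n|+W_n^1+W_n^2+W_n^3\big)\one .
\end{equation}

By Lemmas~\ref{lem:density} and~\ref{lem:law}, for $i=1,2$,
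\[
\E[F_j|x_j|^i\mid\cG_j]\le C\delta^{i-3},\qquad
\E[F_j|G_j+\xi_{j+1}|^i\mid\cF_j]\le C\delta^{i-3}.
\]
The constant here does not depend on $C_0$, so we may choose $C_0$ with $C\delta^{-2}\le\eta/6$. Apply Lemma~\ref{lem:kingman}(a) to $W^1$ in the filtration $\cG$ and to $W^2$ in the filtration $\cF$. Their average expectations are at most $C(\delta^{-1}+\eta^2)/\eta\le C\delta$. Lemma~\ref{lem:kingman}(b), with $\ell=C\delta$, gives $\E W_n^3\le C\delta\log(2/\eta)$.

The variables $\xi_n$ and $W_n^i$ are $\cF_n$-measurable, and $\E[\tau_n^2\mid\cF_n]\le C$. Also $\E[\tau_nc(X_n)]=\E\, c(X_n)$ by Lemma~\ref{lem:law}. Summing costs with the help of \eqref{eq:domination} gives
\begin{equation}\label{eq:stepcost}
\limsup_n\frac1n\,\E\sum_{t<t_n}c(Q(t))\le\gamma+C\delta\log(2/\eta).
\end{equation}

It remains to compare $t_n$ with $n$. From any history,  the number of steps up to and including the next rejection has mean at most $2/p$. After a rejection the offset is independent of the whole past, so the induction in Lemma~\ref{lem:law} restarts and each later step has conditional mean length one. Therefore any $k$ consecutive steps have conditional mean length at least $k-2/p$.

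Fix $a\in(0,1)$ and take $k\ge4/(ap)$. The lengths of successive blocks of $k$ steps are nonnegative, with bounded conditional second moments. The Chernoff bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, shows that $\Pp(t_n<(1-a)n)$ decays exponentially in $n$. Since $c(Q(t))\le LBt$, for $n=\lceil T/(1-a)\rceil$ we have
\[
\E\sum_{t<T}c(Q(t))\le\E\sum_{t<t_n}c(Q(t))+LBT^2\,\Pp(t_n<T).
\]
Divide by $T$, use \eqref{eq:stepcost}, and let $a\downarrow0$.
\end{proof}

\section{Lower Bounds: Proofs of Propositions~\ref{prop:walk} and~\ref{prop:converse}}\label{app:lower}

We first turn the value function of the Gaussian walk into a smooth subsolution for the diffusion. We then add a corrector that depends on the server state, and obtain a subsolution for the network. In this appendix $\delta$ is a free parameter larger than a constant, and
\[
\cL_\pi V=b_\pi\cdot\nabla V+\tfrac12\Sigma_\pi:\nabla^2V,\qquad \cO=\{q\in\R^R:\ q\ge-\delta\one\}.
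\]

\subsection{A Smooth Subsolution}

\begin{lemma}\label{lem:smooth}
Let $\alpha\in[0,4]$ and $\eta\in(0,1]$, and let $\gamma<\GG(\alpha-3\eta)$ be real. There is a nondecreasing, globally Lipschitz $V\in C^3(\R^R)$ such that, with $\omega=\one\cdot\nabla V+\delta/\eta$,
\begin{gather}
|\nabla^jV|\le C\delta^{1-j}\omega\quad(j=1,2,3),\qquad
\omega(q+x)\le e^{C|x|/\delta}\omega(q),\label{eq:derivs}\\
\cL_\pi V+\alpha\one\cdot\nabla V\ge\gamma-c-C\delta+(2\eta-C\delta^{-2})\,\omega
\quad\text{on $\cO$, for all }\pi\in\Pi.\label{eq:sub}
\end{gather}
\end{lemma}

No bound on the Lipschitz constant of $V$ is claimed. The last term of \eqref{eq:sub} will absorb every error that is proportional to $\omega$.

\begin{proof}
Replacing $b_\pi$ by $b_\pi+\alpha\one$, we may assume $\alpha=0$. Let $G_\pi\sim\mathcal N(b_\pi,\Sigma_\pi)$.

\emph{Discounting.} Let $U_\beta$ be the value function of the walk at load $-3\eta$ with discount factor $1-\beta$. By value iteration it is nonnegative, nondecreasing and Lipschitz. We claim that $\beta U_\beta(0)>\gamma$ for some $\beta$.

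Suppose not. The normalized discounted occupation measures of optimal policies started at $0$ are probability measures on $\R_+^R\times\Pi$, under which $c$ has mean at most $\gamma$. They are tight because $c(q)\ge c_0|q|$. The transition kernels are weakly continuous, so any weak limit as $\beta\to0$ is a stationary state--action law. Under it, $c$ has mean at most $\gamma$. A walk started at $0$ that uses the same actions and increments as this stationary process stays below it. Hence $\GG(-3\eta)\le\gamma$, a contradiction.

Fix such a $\beta$ and put $U(x)=U_\beta([x]_+)$. Since $U\ge U_\beta(0)$, the Bellman equation gives
\[
U(x)\le c(x)-\gamma+\E\, U(x+G_\pi-3\eta\one),\qquad x\ge0,\ \pi\in\Pi .
\]

\emph{Sup-convolution.} Let $\tilde U(x)=\max_{s\in\R}\{U(x+s\one)-Ls^2/(2\eta)\}$. This function is nondecreasing and Lipschitz, and $t\mapsto\tilde U(x+t\one)+Lt^2/(2\eta)$ is convex. The maximum is attained at some $s\ge0$, because $U$ is nondecreasing. Also $U(x'+(s-\eta)\one)\le\tilde U(x')+L(s-\eta)^2/(2\eta)$ for every $x'$. So, for $x\ge0$,
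\begin{align}
\tilde U(x)&\le c(x)+Ls-\gamma+\E\,\tilde U(x+G_\pi-2\eta\one)+\frac{L(s-\eta)^2-Ls^2}{2\eta}\notag\\
&=c(x)-\gamma+L\eta/2+\E\,\tilde U(x+G_\pi-2\eta\one).\label{eq:supconv}
\end{align}

\emph{Mollification.} Let $\chi_0(x)=\prod_r[x_r]_+^4e^{-x_r}/24$. This is a probability density with $|\nabla^j\chi_0(x)|\le C\chi_0(x+\one)$ for $j\le2$. Define
\[
V(q)=\int\tilde U(q+2\delta\one+\delta x)\chi_0(x)\,dx .
\]
Put one derivative on $\tilde U$ and the others on $\chi_0$. Since $\nabla\tilde U\ge0$ almost everywhere, for $j=1,2,3$ we get
\[
|\nabla^jV(q)|\le C\delta^{1-j}\,\one\cdot\nabla V(q-\delta\one)
\le C\delta^{1-j}\big(\one\cdot\nabla V(q)+L\delta/\eta\big).
\]
The second inequality uses the convexity property, which $V$ inherits from $\tilde U$. In particular $|\nabla\omega|\le C\omega/\delta$, and \eqref{eq:derivs} follows.

Averaging \eqref{eq:supconv} gives $V(x)\le c(x)-\gamma+C\delta+\E\, V(x+G_\pi-2\eta\one)$ for $x\ge-2\delta\one$. For $q\in\cO$, use this at $x=q-\tilde b/2$, where $\tilde b=b_\pi-2\eta\one$, and expand both values of $V$ about $q$. The terms in $\tilde b\tilde b^\top$ cancel. By \eqref{eq:derivs},
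\[
\E\, V(x+G_\pi-2\eta\one)-V(x)=\cL_\pi V(q)-2\eta\,\one\cdot\nabla V(q)+O(\delta^{-2}\omega(q)).
\]
Since $\eta\,\one\cdot\nabla V=\eta\omega-\delta$, this proves \eqref{eq:sub}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:walk}]
For the first inequality, take a walk policy at load $-3\eta$. Run the diffusion at load $-4\eta$, with reflection at zero and control $\pi_n$ on $[n,n+1)$. Give the walk the increments $G_n=b_{\pi_n}+M(n+1)-M(n)$. Let $H_k$ be the oscillation of $X-K$ on $[k,k+1]$, so that $\E e^{H_k}\le C$. For $t\in[n,n+1)$, the reflection formula gives
\[
X(t)\le X_n+\Big(H_n+\max_{k<n}[H_k-(n-k)\eta]_+\Big)\one .
\]
Now apply Lemma~\ref{lem:kingman}(b).

For the second inequality, let $\gamma<\GG(\eta)$. Use Lemma~\ref{lem:smooth} with $\alpha=4\eta$ and with $\delta$ a large constant times $\eta^{-1/2}$, so that the last term of \eqref{eq:sub} is nonnegative. The gradient of $V$ is bounded and nonnegative. For any control at load $4\eta$, It\^o's formula therefore gives
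\[
\E\, V(X(T))-V(0)\ge(\gamma-C\delta)T-\E\int_0^Tc(X(t))\,dt .
\]
If the cost is finite, the left side is bounded along a sequence $T\to\infty$. Hence $\Gamma(4\eta)\ge\gamma-C\delta$.
\end{proof}

\subsection{Correctors for the Server State}
We use Glaeser's inequality in the following form, which is immediate from Taylor's theorem along each axis. If $f\ge0$ and $|\nabla^2f|\le e$ within distance $s$ of $q$, then
\begin{equation}\label{eq:glaeser}
|\nabla f(q)|\le f(q)/s+se .
\end{equation}
Let $\mu_{\min}$ be the least positive value of $\mu_\pi(z)$. For a function $f$ of $(z,a)$, write $\langle f\rangle_\pi=\sum_z\mu_\pi(z)f(z,\pi(z))$.

\begin{lemma}\label{lem:ssp}
Suppose that $f\ge-E$, where $E\ge0$, and that $\langle f\rangle_\pi\ge0$ for all $\pi\in\Pi$. Then there is $\tilde h$, depending continuously on $(f,E)$, with $\tilde h(z_0)=0$, $|\tilde h|\le CE$, and $f(z,a)+(P_a-I)\tilde h(z)\ge0$ for all $z,a$.
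\end{lemma}

\begin{proof}
The truncation $\tilde f=\min(f,E/\mu_{\min})$ still has nonnegative averages. Let $\tilde h(z)$ be the least expected sum of $\tilde f$, over $\pi\in\Pi$, from $z$ until $z_0$ is hit, with $\tilde h(z_0)=0$. Then $|\tilde h|\le CE$.

Every policy reaches $z_0$, so one $\pi$ attains the minimum for all $z$ and the Bellman equation holds \citep{BT}. This gives the inequality for $z\ne z_0$. At $z_0$, the quantity $\tilde f(z_0,a)+P_a\tilde h(z_0)$ is the expected sum of $\tilde f$ over a return cycle of a policy in $\Pi$, so it is nonnegative.
\end{proof}

Fix a continuous weight $\omega>0$ with $\omega(q+x)\le e^{C|x|/\delta}\omega(q)$. Consider functions $V(q)$, $h(q,z)$ and $\psi(q)$. Call the triple $(V,h,\psi)$ \emph{regular} if $h(\cdot,z_0)=0$, if $\cL_\pi V\ge\psi$ on $\cO$ for every $\pi$, and if on $\R^R$
\[
|\nabla^{j+1}V|+|\nabla^jh|\le C\delta^{-j}\omega\quad(j=0,1,2),\qquad
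|\nabla\psi|+|\nabla^2\psi|\le C\delta^{-2}\omega .
\]
Gradients are always in $q$. The \emph{residual} of the triple is
\[
S(q,z,a)=\E\big[V(q+y)+h(q+y,Z')\mid z,a\big]-V(q)-h(q,z)-\psi(q).
\]
Regularity gives $|\nabla^2S|\le C\delta^{-2}\omega$. Our aim is to make $S$ almost nonnegative. The next lemma shows how the asymptotic covariance appears.

\begin{lemma}\label{lem:identity}
For a regular triple, every $\pi\in\Pi$ and every $q$,
\[
\big|\cL_\pi V-\psi-\langle S\rangle_\pi\big|\le C\big(\langle|\nabla S|\rangle_\pi+\delta^{-2}\omega\big).
\]
\end{lemma}

\begin{proof}
Fix $q$ and $\pi$. Put $H=\nabla^2V(q)$, $h_1(z)=\nabla h(q,z)$, $e=\delta^{-2}\omega(q)$ and $d=\langle|\nabla S|\rangle_\pi+e$. Taylor's theorem gives
\begin{align}
S+\psi&=\bar y\cdot\nabla V+(P_a-I)h+\E\big[\tfrac12y^\top Hy+y\cdot h_1(Z')\mid z,a\big]+O(e),\label{eq:S}\\
\nabla S&=H\bar y+(P_a-I)h_1+O(e).\label{eq:dS}
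\end{align}
By \eqref{eq:dS}, $H\bar y+(P_{\pi(z)}-I)h_1=O(d)$ on the recurrent class of $\pi$. Averaging over $\mu_\pi$ gives $Hb_\pi=O(d)$. Subtracting $H$ times \eqref{eq:poisson}, we find that $(P_{\pi(z)}-I)(h_1-Hg_\pi)=O(d)$ on this class.

The class contains $z_0$, where $h_1-Hg_\pi$ vanishes. Summing along the chain until it hits $z_0$ gives $h_1=Hg_\pi+O(d)$ on the class.

Now average \eqref{eq:S} over $\mu_\pi$. The term $(P_a-I)h$ drops out, and
\[
\langle S\rangle_\pi+\psi=b_\pi\cdot\nabla V+\E\big[\tfrac12y^\top Hy+y^\top Hg_\pi(Z')\big]+O(d).
\]
Since $Hb_\pi=O(d)$, we may replace $y$ by $y-b_\pi$ inside the expectation. By \eqref{eq:cov}, it then equals $\frac12\Sigma_\pi:H$.
\end{proof}

Let $\chi$ be a smooth probability density supported in $[1,2]^R$, and write $\cM F(q)=\int F(q+\delta x)\chi(x)\,dx$.

\begin{lemma}\label{lem:iterate}
Let $(V,0,\psi)$ be regular and let $k\ge0$. There is $h$ such that $(\cM^kV,h,\cM^k\psi)$ is regular and its residual satisfies
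\[
S\ge-C\delta^{t-2}\omega\quad\text{on }\cO,\qquad\text{where }t=2^{1-k}.
\]
Here the constants may depend on $k$.
\end{lemma}

\begin{proof}
For $k=0$ take $h=0$. On $\cO$ we have $\psi\le\cL_\pi V\le C\omega$, so $S\ge-C\omega$.

For the induction step, rename the current triple $(V,h,\psi)$ and suppose that the bound holds with exponent $t\le2$. Fix $q\ge0$ and put $e=\delta^{-2}\omega(q)$. Every point within distance $\delta$ of $q$ lies in $\cO$. So there is $E=C\delta^te$ such that $S+E\ge0$ at all these points. By \eqref{eq:glaeser} with $s=\delta^{t/2}\le\delta$,
\[
|\nabla S(q,z,a)|\le\delta^{-t/2}\big(S(q,z,a)+E\big)+C\delta^{t/2}e .
\]
Insert this in Lemma~\ref{lem:identity}. For every $\pi$,
\[
0\le\cL_\pi V-\psi\le\big(1+C\delta^{-t/2}\big)\langle S\rangle_\pi+C\delta^{t/2}e,
\]
and so $\langle S\rangle_\pi\ge-C\delta^{t/2}e$. Lemma~\ref{lem:ssp}, applied to $S(q,\cdot,\cdot)+C\delta^{t/2}e$, gives $\tilde h(q,\cdot)$ with $\tilde h(q,z_0)=0$ and
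\[
|\tilde h|\le C\delta^{t-2}\omega,\qquad
S+(P_a-I)\tilde h\ge-C\delta^{t/2-2}\omega\qquad\text{on }\R_+^R .
\]

Set $\tilde h=0$ for $q\notin\R_+^R$. Then $\tilde h$ is measurable, and $|\nabla^j\cM\tilde h|\le C\delta^{t-2-j}\omega$ for $j\le2$. For $q\in\cO$, the operator $\cM$ averages only over points of $\R_+^R$. Hence $(\cM V,\cM h+\cM\tilde h,\cM\psi)$ is regular, and on $\cO$ its residual is
\[
\cM\big[S+(P_a-I)\tilde h\big]+O(\delta^{t-3}\omega)\ \ge\ -C\delta^{t/2-2}\omega .
\]
The last step uses $t-3\le t/2-2$. This is the claim with exponent $t/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:converse}}
We may assume $\theta<1$. Since $\GG$ is monotone, we may also assume that $\eta$ is smaller than any given constant. Put $\delta=\eta^{-\theta}$, and fix $k$ so that $t=2^{1-k}$ satisfies $\theta(2-t)>1$. Then $\eta\le1/\delta$, and $\delta^{t-2}/\eta\to0$ as $\eta\to0$. Let $\gamma<\GG(-3\eta)$, and take $V$ and $\omega$ from Lemma~\ref{lem:smooth} with $\alpha=0$.

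\emph{Reflection as an action.} The corrector need not be monotone in $q$, so we build reflection into the MDP. Extend each action to a pair $(a,i)$ with $i\in\{0,B\}^R$, which has the same server transitions as $a$ and net input $y+i$. Assumption~\ref{ass:regen} still holds.

An extended agnostic policy $\tilde\pi=(\pi,i(\cdot))$ has mean $b_\pi+\bar\imath$, where $\bar\imath=\sum_z\mu_\pi(z)i(z)$. Each $\bar\imath_r$ is either zero or at least $\mu_{\min}$. The $(r,r')$ entries of $\Sigma_{\tilde\pi}$ and $\Sigma_\pi$ agree when $\bar\imath_r=\bar\imath_{r'}=0$. Therefore
\[
\cL_{\tilde\pi}V\ge\cL_\pi V+\sum_{r:\,\bar\imath_r>0}\big(\mu_{\min}\partial_rV-C|\nabla\partial_rV|\big)
\ge\cL_\pi V-C\delta^{-2}\omega .
\]
The second inequality is \eqref{eq:glaeser} for $\partial_rV\ge0$, with $s$ a large constant.

\emph{The subsolution.} By \eqref{eq:sub}, every extended policy now satisfies $\cL_{\tilde\pi}V\ge\psi$ on $\cO$, where
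\[
\psi=\gamma-C\delta-\cM c+\eta\omega .
\]
The first two derivatives of $\cM c$ are bounded by $C$, and $\omega\ge\delta/\eta\ge\delta^2$. With \eqref{eq:derivs} and $\eta\le1/\delta$, this shows that $(V,0,\psi)$ is regular for the extended MDP.

Apply Lemma~\ref{lem:iterate} to that MDP and put $\Phi(q,z)=\cM^kV(q)+h(q,z)$. For all $q\ge0$, all $z$ and all $(a,i)$,
\begin{align}
\E[\Phi(q+y+i,Z')\mid z,a]-\Phi(q,z)
&\ge\gamma-c(q)-C\delta+\big(\eta/C-C\delta^{t-2}\big)\omega(q)\notag\\
&\ge\gamma-c(q)-C\delta .\label{eq:final}
\end{align}

\emph{Verification.} Take any policy for the network with $J<\infty$. Define $\tilde Q(0)=0$ and
\[
\tilde Q(s+1)=\tilde Q(s)+y(s)+i(s),
\]
where $i_r(s)=B$ if $\tilde Q_r(s)<B$, and $i_r(s)=0$ otherwise. By induction, $0\le\tilde Q(s)\le Q(s)+3B\one$. The vector $i(s)$ is known at the start of slot $s$, so \eqref{eq:final} gives
\[
\E\,\Phi(\tilde Q(T),Z(T))-\Phi(0,z_0)\ge(\gamma-C\delta)T-\sum_{s<T}\E\, c(Q(s)).
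\]
Since $V$ is Lipschitz, $\omega$ and $h$ are bounded, and $\Phi$ grows at most linearly. As $J<\infty$, the left side is bounded along a sequence $T\to\infty$. Thus $J\ge\gamma-C\eta^{-\theta}$. Letting $\gamma\uparrow\GG(-3\eta)$ completes the proof.\hfill$\square$

\section{The Workload Limit: Proof of Theorem~\ref{thm:limit}}\label{app:limit}

The slack of the $n$th network lies between $\min_r\nu_r/n$ and $\max_r\nu_r/n$, and Assumption~\ref{ass:ell} holds uniformly for large $n$. Let $\Gamma_n$ be the value $\Gamma(0)$ for that network, divided by $n$. By Theorem~\ref{thm:main}, $(\Gamma_n)$ is bounded and it suffices to prove $\Gamma_n\to\Gamma_\infty$.

Take any subsequence along which $\Gamma_n$ converges to a limit $\bar\Gamma$. We show $\Gamma_\infty\le\bar\Gamma$ by weak convergence of controls, and $\Gamma_\infty\ge\bar\Gamma$ by convergence of subsolutions. Constants may now depend on $\nu$.

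\subsection{Limits of Controls}
Rescale the diffusion by $X\mapsto X(n^2\cdot)/n$. As $c$ is homogeneous, $\Gamma_n$ is the optimal average cost for
\begin{equation}\label{eq:scaled}
X(t)=\int_0^t\big(nb^*_{u(s)}-\nu\big)\,ds+M(t)+K(t)\ge0 .
\end{equation}
Choose a control, and $T_n\ge n$, such that the expected cost on $[0,T]$ is at most $(\Gamma_n+1/n)T$ for all $T\ge T_n$. Move the time origin to an independent uniform point of $[0,T_n]$. Let $X_n$ and $u_n$ be the shifted state and control, and let $M_n$ and $K_n$ be the increments from the new origin. For each fixed $t$,
\begin{equation}\label{eq:shift}
\E\, c(X_n(t))\le(1+t/T_n)(\Gamma_n+1/n).
\end{equation}
Put $\bar u_n(t)=\int_0^tu_n$ and $D_n(t)=\Lambda\big(n\int_0^tb^*_{u_n}+K_n(t)\big)$. The process $D_n$ is nondecreasing, and
\[
\Lambda X_n(t)=\Lambda X_n(0)+\Lambda M_n(t)-\Lambda\nu\,t+D_n(t).
\]
By \eqref{eq:shift}, $\E D_n(t)$ is bounded in $n$ for each $t$. Hence $(X_n(0),M_n,\bar u_n,dD_n)$ is tight, with locally uniform convergence for $M_n$ and $\bar u_n$ and vague convergence for the measures $dD_n$. By Skorokhod's representation, a subsequence converges almost surely to a limit $(X(0),M,\bar u,dD)$.

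Then $\Lambda X_n(t)$ converges, at all continuity points $t>0$ of $D$, to a right-continuous process $W$ in the closed cone $\Lambda\R_+^R$. We absorb any atom of $dD$ at zero into $W(0)$. The martingales $M_n$ have uniformly bounded fourth moments on compact intervals. So the martingale identities for $M_n$ and $M_nM_n^\top-\langle M_n\rangle$ pass to the limit. In the right-continuous filtration of the limit, $M$ is thus a martingale with $d\langle M\rangle=\Sigma^*_{u(t)}dt$, where $u$ is a progressively measurable derivative of $\bar u$.

By \eqref{eq:scaled}, for $s<t$,
\[
\int_s^tb^*_{u_n}\le\frac1n\Big(X_n(t)-M_n(t)+M_n(s)+\nu(t-s)\Big).
\]
The right side tends to zero in $L^1$. Hence $u(t)\in\cU$ for almost every $t$, and the limit is a workload control. The function $\hat c$ is lower semicontinuous and $\hat c(\Lambda x)\le c(x)$. Fatou's lemma and \eqref{eq:shift} give $\E\int_0^T\hat c(W)\,dt\le T\bar\Gamma$ for every $T$. Therefore $\Gamma_\infty\le\bar\Gamma$.

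\subsection{Limits of Subsolutions}
Fix a small $a>0$, and write $C_a$ for constants that may also depend on $a$. Apply Lemma~\ref{lem:smooth} to the $n$th network with
\[
\alpha=0,\qquad \eta=a/n,\qquad \delta=an,\qquad \gamma=\GG(-3\eta)-1 .
\]
By Proposition~\ref{prop:walk} and Lemma~\ref{lem:sens}, $\gamma$ is finite and $\gamma/n\ge\Gamma_n-Ca$ for large $n$.

Let $V_n(x)=n^{-3}\big(V(nx)-V(-\delta\one)\big)$ and $\omega_n=\one\cdot\nabla V_n+1$. Write $\Sigma^n_\pi$ for the covariances of the $n$th network. For large $n$, \eqref{eq:derivs} and \eqref{eq:sub} become
\begin{gather}
|\nabla^jV_n|\le Ca^{1-j}\omega_n\quad(j=1,2,3),\qquad \omega_n(x+x')\le e^{C|x'|/a}\omega_n(x),\label{eq:dn}\\
(nb_\pi^*-\nu)\cdot\nabla V_n+\tfrac12\Sigma^n_\pi:\nabla^2V_n\ge\Gamma_n-Ca-c+a\omega_n
\quad\text{on }\{x\ge-a\one\}.\label{eq:sn}
\end{gather}

\emph{Compactness.} Fix $u\in\cU$ and average \eqref{eq:sn} with weights $u$. We may drop the term $nb_u^*\cdot\nabla V_n\le0$. Let $\Xi$ be a stationary Brownian motion with drift $-\nu$ and covariance $\Sigma_u^n$, reflected at zero in each coordinate. Then $\E|\Xi(0)|\le C$. As $V_n$ is Lipschitz and nondecreasing, It\^o's formula for $V_n(x+\Xi(t))$ and stationarity give
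\[
a\,\E\,\omega_n(x+\Xi(0))\le Ca+\E\, c(x+\Xi(0))\le C(1+|x|).
\]
By \eqref{eq:dn} and Jensen's inequality, $\omega_n(x)\le C_a(1+|x|)$ for $x\ge-a\one$.

So a subsequence of $V_n$ converges on $\{x\ge-a\one\}$, locally uniformly together with two derivatives, to a nondecreasing function $V\ge0$. For $x\ge0$, \eqref{eq:dn} also gives $V_n(x)\ge V_n(x)-V_n(x-a\one)\ge a(\omega_n(x)/C-1)$. Hence
\begin{equation}\label{eq:growth}
|\nabla V(x)|\le C_a\min\{1+|x|,\ 1+V(x)\},\qquad x\ge0 .
\end{equation}

\emph{The limit inequalities.} Dividing \eqref{eq:sn} by $n$ shows that $b_\pi^*\cdot\nabla V\ge0$ for all $\pi$. So $\nabla V$ is a nonnegative combination of the rows of $\Lambda$. Since the domain is convex, $V(x)=\hat V(\Lambda x)$. Here $\hat V$ is $C^2$ on a neighbourhood of $\Lambda\R_+^R$ in the range of $\Lambda$, and it is nondecreasing there. Averaging \eqref{eq:sn} with weights $u\in\cU$ and passing to the limit gives
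\begin{equation}\label{eq:limsub}
-\nu\cdot\nabla V+\tfrac12\Sigma_u^*:\nabla^2V\ge\gamma'-c,\qquad \gamma'=\bar\Gamma-Ca .
\end{equation}

\emph{Verification.} A control of finite cost need not have second moments, so we truncate $V$. For $\beta\in(0,1)$, define $F$ on $\R_+$ by $F(0)=0$ and $F'(v)=\exp(-\beta^2\log^2(1+v))$. Then $F$ and $(1+v)F'(v)$ are bounded, and
\[
0\le1-F'(v)\le\beta\log(1+v),\qquad |F''(v)|\le\beta/(1+v).
\]
By \eqref{eq:growth}, $\log(1+V)\le C_a(1+|x|)$ and $|F''(V)|\,|\nabla V|^2\le C_a\beta(1+|x|)$. So \eqref{eq:limsub} holds on $\R_+^R$ for $F(V)$ in place of $V$, with right side $\gamma'-c-C_a\beta(1+c)$.

Take any workload control and apply It\^o's formula to the bounded process $F(\hat V(W(t)))$. The stochastic integral has a bounded integrand. The contribution of $D$, including its jumps, is nonnegative. We bound the drift by evaluating the last inequality at a point $x\ge0$ that attains $\hat c(W(t))$. After dividing by $T$ and letting $T\to\infty$, the average cost is at least $(\gamma'-C_a\beta)/(1+C_a\beta)$.

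Letting $\beta\downarrow0$ and then $a\downarrow0$ gives $\Gamma_\infty\ge\bar\Gamma$. This completes the proof of Theorem~\ref{thm:limit}.\hfill$\square$

\end{document}
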